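# Safe Tracking with an Unknown Convex Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a controller whose objective changes over time, and whose actions must all satisfy a convex constraint that it sees only through noisy measurements at the points it plays. We determine how well such a controller can follow the changes, up to factors polynomial in the dimension, the inverse of the initial safety margin, and the logarithm of the horizon $T$. For any chosen $w\ge1$, we give an algorithm that with high probability never violates the constraint and has regret of order $w+\ell/w$ on every interval of length $\ell$. Once the dimension is logarithmic in $T$, no algorithm improves on this family of guarantees. Strongly adaptive regret is already impossible in three dimensions. Against comparators of path length $P$, the optimal regret is $\sqrt T+T^{2/3}P^{1/3}$, compared with $\sqrt{T(1+P)}$ when the constraint is known.

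## 1 Introduction

Online algorithms often operate systems whose limits are fixed but whose goals are not. The limits may be known only through measurements taken during operation, and exceeding them even once may be unacceptable. The algorithm then has to learn where it can safely go while the best place to go keeps moving.

For example, the cheapest operating point of a plant shifts with energy prices, while the temperature that each operating point produces is read from a noisy sensor. Similarly, the best allocation of power across transmitters shifts with demand, while the interference it causes must stay below a limit.

In both cases, a change in the objective can point to a part of the boundary that has never been measured. Approaching it safely takes many measurements, and the gain may turn out not to exist. We ask what this costs.

In Section 2, we set up online convex optimization with an unknown convex constraint and state our main guarantee. For any $w\ge 1$, one can stay safe and have regret of order $w+|I|/w$ on all intervals $I$ at once. This gives regret $\sqrt{ST}$ against comparators with $S$ constant pieces, which is the rate for a known constraint. It also gives regret $\sqrt T+T^{2/3}P^{1/3}$ against comparators of path length $P$.

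In Section 3, we describe the algorithm. It combines base learners that each work with a short list of points. Whenever a base learner replaces its list, it has earned enough negative regret to pay for the measurements.

In Section 4, we prove matching lower bounds. With a known constraint, one algorithm attains the interval guarantee for all $w$ simultaneously. With an unknown constraint, the algorithm must commit to a single $w$. The path length bound cannot be improved either. Both lower bounds hold for linear losses announced in advance, so the difficulty comes entirely from the constraint.

**Related work.** For a known feasible set, Hazan and Seshadhri (2009) study regret on intervals. Daniely et al. (2015) obtain $\tilde O(\sqrt{|I|})$ on every interval, which they call strong adaptivity. They also show that it is impossible with bandit feedback on the losses. Our Theorem 7 uses a similar conflict between checking often and checking cheaply, although our losses are fully observed. Zhang et al. (2018) show that the optimal dynamic regret is $\sqrt{T(1+P)}$.

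For unknown linear constraints with noisy feedback, Chaudhary and Kalathil (2022) obtain static regret $\tilde O(T^{2/3})$ without violations. Hutchinson et al. (2024) and Sridharan and Yoo (2024) improve this to $\tilde O(\sqrt T)$ by scaling an optimistic action toward a safe point, an idea we also use. The latter paper also treats general classes of constraints through the eluder dimension. The closest work is Chang et al. (2023), who obtain dynamic regret $\tilde O(T^{2/3}+T^{1/3}P)$ for linear constraints, against the sequence of minimizers. We allow any Lipschitz convex constraint and any comparator, and Theorem 8 shows that their rate does not extend to this class.

Usmanova et al. (2024) and Usmanova and Levy (2025) consider nonlinear constraints with a fixed objective. As they do, we move by at most the measured slack. Another line of work permits violations and bounds their sum (Mahdavi et al., 2012; Balasundaram et al., 2026).

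Several of our tools come from elsewhere. Penalizing infeasible points by the gauge function follows Mhammedi (2022). Estimating subgradients by finite differences at a random point follows Lee et al. (2018). Negative regret pays for restarts in Bubeck et al. (2017), for estimation error in Zimmert and Lattimore (2022), and for rarely selected base learners in Agarwal et al. (2017) and Foster et al. (2020).

## 2 Constraint model

### 2.1 Setup and notation

Let $\mathbb B$ be the Euclidean unit ball in $\mathbb R^d$. An unknown convex, $1$-Lipschitz function $g:\mathbb R^d\to\mathbb R$ defines the safe set
$$K=\{x\in\mathbb B: g(x)\le0\}.$$
The learner knows the horizon $T\ge 8$ and a margin $\beta\in(0,1]$ such that $g(0)\le-\beta$. In particular, $\beta\mathbb B\subseteq K$.

In round $t$, an adversary chooses a convex, $1$-Lipschitz loss $f_t:\mathbb B\to\mathbb R$, and the learner simultaneously chooses $x_t\in\mathbb B$. Both choices may depend on the past. The learner then observes the function $f_t$ and the number $g(x_t)+\xi_t$. Given the past, $f_t$ and $x_t$, the noise $\xi_t$ is centered and $1$-sub-Gaussian.

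The learner is *safe* if $x_t\in K$ for all $t$. Its regret on an interval $I\subseteq\{1,\dots,T\}$ is
$$\operatorname{regret}(I)=\sum_{t\in I}f_t(x_t)-\min_{u\in K}\sum_{t\in I}f_t(u).$$
Its *dynamic regret* against $u_1,\dots,u_T\in K$ is $\sum_t\big(f_t(x_t)-f_t(u_t)\big)$. The *path length* of this comparator is $\sum_{t<T}\|u_{t+1}-u_t\|$.

We write $L=\log(3dT/\beta)$. The notation $O(\cdot)$ hides only absolute constants.

### 2.2 Regret guarantees

**Theorem 1.** *For every $w\ge1$ there is an algorithm that, with probability at least $1-1/T$, is safe and satisfies*
$$\operatorname{regret}(I)\le\Lambda\left(w+\frac{|I|}{w}\right)\quad\text{for all intervals } I,$$
*where $\Lambda=O(d^7\beta^{-7/2}L^{9/2})$.*

Proofs are given in the appendix. We have not optimized $\Lambda$.

Restarting an algorithm with static regret $\sqrt T$ every $w^2$ rounds would not give this result. It controls only intervals that begin at a restart, and a change between restarts can cost $w^2$.

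**Corollary 2.** *Given $1\le S\le T$, a suitable $w$ gives dynamic regret at most $2\Lambda\sqrt{ST}$ against all comparators with at most $S$ constant pieces. Given $0\le P\le T$, a suitable $w$ gives dynamic regret $O\big(\Lambda(\sqrt T+T^{2/3}P^{1/3})\big)$ against all comparators of path length at most $P$. Both bounds hold on the event of Theorem 1.*

## 3 Learning the safe set

The algorithm has three layers. A routine approaches one target point safely. A base learner chooses targets. A master chooses among base learners.

### 3.1 Approaching a target

Measure the infeasibility of $y\in\mathbb R^d$ by
$$G(y)=\big(\inf\{\lambda>0:y\in\lambda K\}-1\big)_+ .$$
This function is convex, $(1/\beta)$-Lipschitz, and zero on $K$.

The routine for a target $y\in\mathbb B$ keeps a scalar $a$, initially $\beta$, and plays $ay$ each time it is called. Its phase $j=1,2,\dots$ has precision $\epsilon_j=\beta2^{-j-2}$ and consists of $\lceil2/\beta\rceil$ steps. A step averages the measurements from $\lceil2\epsilon_j^{-2}\log(8T^2)\rceil$ calls to obtain $\hat g$, and then sets
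$$a\leftarrow\min\{1,\ a+(-\hat g-\epsilon_j)_+\}.$$
When $j\ge0$ phases are complete, the routine reports
$$\overline G(y)=\frac1a-1,\qquad \underline G(y)=\frac1{\min\{1,a+2^{-j}\}}-1 .$$
We call $\overline G(y)-\underline G(y)$ the *width* of $y$. Since $1-a\le\overline G(y)$, we always have
$$f_t(ay)\le f_t(y)+\overline G(y).\tag{1}$$

**Lemma 3.** *Suppose each round calls one copy of the routine. With probability at least $1-1/(4T)$, all points played are in $K$, and every copy satisfies, after any number $N$ of calls,*
$$0\le\underline G(y)\le G(y)\le\overline G(y),\qquad \overline G(y)-\underline G(y)\le\frac b{\sqrt{N+1}},$$
*where $1\le b=O(\beta^{-7/2}\sqrt L)$.*

### 3.2 Base learner

Set
$$s=\frac{10^{-5}}d,\quad\gamma=\frac s{120},\quad\theta=\frac1{1440},\quad\kappa=\frac s{6\sqrt d},\quad r=\frac\kappa{128d^2L},\quad M=\frac4{\kappa r},$$
and fix a temperature $W\ge1/s$.

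A base learner runs in epochs. Each epoch has a positive, continuous, log-concave density $p$ on $\mathbb B$, which is uniform in the first epoch. Let $\mu$ and $\Sigma$ be its mean and covariance. Within the epoch we use *local coordinates*, writing $z$ for the point $\mu+\Sigma^{1/2}z$. Since $\Sigma\preceq I$, this does not increase Lipschitz constants.

**Targets.** The *anchors* are $0$ and $\pm e_i/8$ for $i\le d$. At the start of the epoch, draw $\lceil 10L\rceil$ independent offsets uniformly from $[-\frac1{16d},\frac1{16d}]^d$. A *probe* is an anchor plus or minus an offset. The *stencil* of a probe $z$ consists of $z$ and the points $z\pm re_i$.

The targets are the anchors and the stencil points, listed with repetition. There are $n=O(d^2L)$ of them. They have $\ell_1$ norm at most $1/4$, which places them in $\mathbb B$ (Appendix A.2). Each target gets a fresh copy of the routine. A stencil point $z$ is *retired* as soon as its width is at most $\underline G(z)/M$. Anchors are never retired.

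**Proposals.** In round $t$, the base learner proposes the following distribution $\nu_t$ over targets.

- With probability $1-\theta$, draw an anchor by exponential weights on the losses of this epoch, with learning rate $\eta=3\log(2d+1)/(\gamma W)$.
- With probability $\theta$, explore: draw a uniformly random target, and replace it by the anchor $0$ if it is retired.

The base learner sees $f_t$ whether or not the master follows its proposal.

**Ending an epoch.** Let $F(z)=W^{-1}\sum_t(f_t(z)-f_t(0))$, in local coordinates, summed over the rounds of the epoch so far. For a probe $z_0$, define $v^-,v^+\in\mathbb R^d$ and $\sigma$ by
$$v_i^-=\frac{\underline G(z_0)-\overline G(z_0-re_i)}r,\qquad v_i^+=\frac{\overline G(z_0+re_i)-\underline G(z_0)}r,\qquad\sigma=\underline G(z_0)+\|v^-\|.$$
After each round, the base learner applies two tests in order. The first one that passes ends the epoch.

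1. *Constraint test.* Some probe $z_0$ has $\sigma>0$ and $\|v^+-v^-\|\le s\sigma$. In this case set
$$A(z)=\frac{\underline G(z_0)+v^-\cdot(z-z_0)}\sigma,\qquad H=\log\frac{\max p}p,\qquad\Psi=A_+-2sH-10sd .$$
2. *Loss test.* One of the values $F(\pm e_i/4)$ is at least $s$. In this case set $\Psi=0$.

The next density is $p'\propto p\,e^{-F-\Psi}$. It is again log-concave: after a constraint test it is proportional to $p^{1-2s}e^{-F-A_+}$.

Each way of ending an epoch produces a gain. If $F$ is nearly linear, the best anchor gains to first order in $s$, while updating $p$ costs only a second order term. If $F$ is curved, a constant share of the mass of $p$ has done badly. If the constraint test passes, a constant share of the mass can be penalized. In that case the estimated slope $v^-$ is reliable only near the probe, and the term $-2sH$ absorbs its error far away.

The next lemma says that these gains can cover a fee in every epoch. We write $\nu_tf_t$ for the mean of $f_t$ under $\nu_t$.

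**Lemma 4.** *Run a base learner on an interval $I$. Let $c_t\ge0$ be numbers whose sum over each epoch is at most $\gamma/3$. On the event of Lemma 3, every $u\in K$ satisfies*
$$\sum_{t\in I}\big(\nu_tf_t+Wc_t-f_t(u)\big)\le O\big(dL\,(W+|I|/W)\big).$$

It remains to control the extra loss in (1). Let $q_t$ be the probability, given the past, that the master follows this base learner in round $t$. Let $Q_t$ be the sum of these probabilities over the earlier rounds of the current epoch.

**Lemma 5.** *There is $D=O(d^6\beta^{-7/2}L^{5/2})$, independent of $W$ and at least $1/s$, with the following property. Under the master of Section 3.3, with probability at least $1-3/(4T)$, the event of Lemma 3 holds and every target $z$ in the support of every proposal satisfies*
$$\overline G(z)\le D/\sqrt{1+Q_t}.$$

### 3.3 Master

Set $W=Dw$. If $W>T$, always playing the origin proves Theorem 1, so assume $W\le T$. Shift each loss so that it vanishes at the origin of $\mathbb B$, which gives $|f_t|\le1$.

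Run one base learner $k$ on each nonempty dyadic interval $I_k=(i2^j,(i+1)2^j]\cap\{1,\dots,T\}$ with $W\le2^j<2T$. There are at most $4T$ base learners, and at most $\log_2(2T)$ are active in any round. Each starts with weight one.

In round $t$, the master selects an active learner $k$ with probability $q_t^k$ proportional to its weight. It draws a target from $\nu_t^k$ and calls that target's routine. It then charges every active learner
$$\lambda_t^k=\frac{\nu_t^kf_t}W+c_t^k,\qquad c_t^k=\frac\gamma{6L}\cdot\frac{q_t^k}{1+Q_t^k},$$
and multiplies its weight by $e^{-\lambda_t^k}/\sum_jq_t^je^{-\lambda_t^j}$. This is the specialist update of Freund et al. (1997), with an added fee $c_t^k$.

The fees in an epoch sum to at most $\gamma/3$, so a base learner can afford them by Lemma 4. At the same time, they cover the extra loss allowed by Lemma 5, apart from a term proportional to $1/W$ in each round. These two facts give Theorem 1.

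## 4 Lower bounds

In this section $\beta=1/4$ and the noise is independent standard Gaussian. The losses in our constructions are affine and may be announced before the first round.

**Two time scales.** Let $R$ be nonnegative and nondecreasing. We say that an algorithm has *profile* $R$ if, on every instance, with probability at least $7/8$ it is safe and $\operatorname{regret}(I)\le R(|I|)$ for all $I$.

**Proposition 6.** *Let $d\ge3$ and $0<\delta\le1/100$. Let $N,\tau$ be positive integers with $N\le(25\delta)^{-(d-2)/2}$ and $N\tau\le T$. If a profile satisfies $R(\tau)<\delta\tau/2$, then $R(N\tau)\ge N/(2\delta)$.*

In the construction, the safe set is a cone whose apex is optimal in every round. In each block of $\tau$ rounds, a different ray on its boundary is almost as good, and would be better if the cone bulged slightly there. Low regret on each block requires checking every ray. Each check loses about $1/\delta$ relative to the apex.

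**Theorem 7.**

*(a) If $d\ge2+\log_2T$, then for every profile $R$ there is $w\ge1$ such that*
$$R(\ell)\ge\tfrac1{800}\min\{\ell,\ w+\ell/w\}\quad\text{for all }1\le\ell\le T.$$

*(b) Fix $d\ge3$ and $\alpha>0$. If for every $T$ some algorithm has profile $R(\ell)=T^{o(1)}\ell^\alpha$, then*
$$\alpha\ge\frac{\sqrt d}{\sqrt d+\sqrt2}>\frac12 .$$

Regret $2\ell$ is trivial. Part (a) therefore shows that Theorem 1 describes all achievable profiles, up to a factor $O(\Lambda)$. Part (b) rules out strong adaptivity in every dimension $d\ge3$.

**Path length.** Near a slightly rounded corner of $K$, a short path can visit many parts of the boundary, each of which must be measured separately. This gives the second lower bound.

**Theorem 8.** *Suppose an algorithm is safe with probability at least $7/8$ on every instance. In each case below, there are an instance and a comparator of path length at most $P$ such that, with probability at least $3/8$, the dynamic regret is at least*

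*(a) $\frac1{2048}\max\{\sqrt T,\ T^{2/3}P^{1/3}\}$, if $d\ge1+\log_2T$ and $0\le P\le T$;*

*(b) $\frac1{1024}T^{3/5}$, if $d\ge2$ and $P=1$.*

*The comparator minimizes the loss over $K$ in every round.*

Part (a) matches Corollary 2. Part (b) shows that the rate $\sqrt{T(1+P)}$ already fails in the plane.

## 5 Conclusion

A learner that must satisfy an unknown convex constraint can follow a given number of abrupt changes at the usual square-root rate. It cannot do so on all time scales at once, and following gradual movement costs more than it does with a known constraint. Our bounds determine both costs up to factors polynomial in $d$, $1/\beta$ and $\log T$.

### 5.1 Further directions

**Fixed dimension.** Our upper and lower bounds match when $d$ is at least logarithmic in $T$. For fixed $d$, we do not know whether the exponents in Theorems 7(b) and 8(b) are sharp.

**Unknown amount of change.** Corollary 2 tunes $w$ using $S$ or $P$. Theorem 7 concerns guarantees on individual intervals, so it leaves open whether total dynamic regret can adapt to these quantities.

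**Computation.** The algorithm uses exact means and covariances of log-concave densities. We have not analyzed an implementation based on sampling.

## A Proofs

### A.1 Approaching a target

**Proof of Lemma 3.** At most $T$ steps are started, and we index them by their first round. Whether a round belongs to a given step is decided before its noise is drawn. By the sub-Gaussian martingale inequality, a given step finishes with $|\hat g-g(ay)|>\epsilon_j$ with probability at most $1/(4T^2)$. Assume that this never happens.

Let $\phi(a)=g(ay)$, which is convex and $1$-Lipschitz. Let $a^*$ be the largest $a\in[0,1]$ with $\phi(a)\le0$. Then $a^*\ge\beta$ and $G(y)=1/a^*-1$. A step increases $a$ by at most $-\phi(a)$, so $a\le a^*$ throughout. This proves safety.

Convexity gives $\phi(a)\le-\beta(1-a/a^*)\le-\beta(a^*-a)$. Hence a step from $a$ to $a'$ satisfies
$$a^*-a'\le(1-\beta)(a^*-a)+2\epsilon_j .$$
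If $a^*-a\le2^{1-j}$ before phase $j$, then afterwards
$$a^*-a\le e^{-2}2^{1-j}+2\epsilon_j/\beta\le2^{-j}.$$
By induction, the reported bounds are valid after $j$ complete phases, and the width is at most $2^{-j}/\beta^2$. At that time $N+1$ is at most the total length of the first $j+1$ phases, which is $O(4^jL/\beta^3)$. The bound on the width follows. ∎

### A.2 Log-concave densities

We use three facts from Lovász and Vempala (2007, Section 5). If $X$ is a real log-concave variable with mean zero and variance one, then $\mathbb P(X\ge0)\ge1/e$, its density is at most one, and $\mathbb P(|X|>t)\le e^{1-t}$.

Let $Z$ have density $p$ in local coordinates. Its one-dimensional marginals satisfy these facts, which have the following consequences.

**(F1)** *Every closed halfspace containing a point of norm at most $1/4$ has probability at least $1/10$.*

Its probability is at least $1/e-1/4$. In particular, all such points are interior to the support of $p$.

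**(F2)** *If $\|h\|\le1/2$, then $\mathbb Ee^{h\cdot Z}\le e^{6\|h\|^2}$.*

The tail bound gives $\mathbb E|X|^k\le e\,k!$. Thus the expectation is at most $1+e\sum_{k\ge2}\|h\|^k\le1+6\|h\|^2$.

**(F3)** *On the support of $p$, we have $1+\|z\|\le2H(z)+10d$.*

Let $v$ be a unit vector with $v\cdot z=\|z\|$. Log-concavity gives $p(\frac{x+z}2)\ge\sqrt{p(x)p(z)}\ge p(x)e^{-H(z)/2}$. By (F2) and Jensen's inequality,
$$e^{3/2}\ge\mathbb Ee^{v\cdot Z/2}=2^{-d}\int p\Big(\frac{x+z}2\Big)e^{v\cdot(x+z)/4}\,dx\ge2^{-d}e^{-H(z)/2+\|z\|/4}.$$
So $\|z\|\le2H(z)+6+4d\log2$, which implies the claim.

**(F4)** *For $0\le a<1$, we have $\mathbb Ee^{aH(Z)}\le(1-a)^{-d}$.*

Let $x_0$ maximize $p$, and integrate the inequality $p(x)^{1-a}p(x_0)^a\le p((1-a)x+ax_0)$.

### A.3 Base learner

**Proof of Lemma 4.** Consider one epoch, which may be cut short by the end of $I$. A round changes $F(\pm e_i/4)$ by at most $1/(4W)\le s$. By the loss test and convexity, $F\le2s$ on the $\ell_1$ ball of radius $1/4$ at all times. Since $F(0)=0$, also $F\ge-2s$ on that ball.

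From now on $F$ denotes the function at the end of the epoch. Let $m\in[-2s,0]$ be its minimum over the anchors, and let $h$ be a subgradient of $F$ at $0$. Then $|h_i|\le8s$, so $\|h\|^2\le64ds^2$.

*Step 1: the loss of the proposals.* Let the epoch have $\ell$ rounds. For losses in $[-1,1]$, exponential weights on $2d+1$ actions has regret at most $\log(2d+1)/\eta+\eta\ell/2$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). The first term equals $\gamma W/3$.

Each target is explored at rate $\theta/n$ during an initial part of the epoch, and is replaced by $0$ afterwards. Over that initial part, its total loss relative to $0$ is at most $2sW$. Therefore
$$\sum_t\big(\nu_tf_t-f_t(0)\big)\le(1-\theta)\Big(Wm+\frac{\gamma W}3+\frac{\eta\ell}2\Big)+2\theta sW\le W\Big(m+\frac{2\gamma}3\Big)+\frac{\eta\ell}2,$$
where we used $m\ge-2s$ and $4\theta s=\gamma/3$. Adding the fees gives, for every $u\in\mathbb B$,
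$$\frac1W\sum_t\Big(\nu_tf_t+Wc_t-f_t(u)-\frac\eta2\Big)\le m+\gamma-F(u).\tag{2}$$

*Step 2: the gain in a completed epoch.* We claim that if either test ends the epoch, then
$$\Psi\le0\text{ on }K,\qquad\log\mathbb Ee^{-F(Z)-\Psi(Z)}\le-m-\gamma.\tag{3}$$

Suppose first that the loss test ends it, with $F(y)\ge s$ for some $y=\pm e_i/4$. Let $F_0(z)=F(z)-h\cdot z$, which is convex and nonnegative. Since $-y/2$ is an anchor,
$$F_0(y)+2F_0(-y/2)=F(y)+2F(-y/2)\ge s+2m .$$
So $F_0\ge\chi:=(s+2m)_+/3$ at one of these two points. Taking a subgradient there and applying (F1) shows that $\mathbb P(F_0(Z)\ge\chi)\ge1/10$. As $\chi\le1/2$, this gives $\mathbb Ee^{-2F_0(Z)}\le1-\chi/10$. By Cauchy–Schwarz and (F2),
$$m+\log\mathbb Ee^{-F(Z)}\le m+768ds^2-\frac{s+2m}{60}\le768ds^2-\frac s{60}\le-\gamma .$$

Now suppose that the constraint test passes at $z_0$. Every subgradient $v$ of $G$ at $z_0$ satisfies $v_i^-\le v_i\le v_i^+$, so $\|v-v^-\|\le s\sigma$. For $z\in K$,
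$$0=G(z)\ge G(z_0)+v\cdot(z-z_0)\ge\sigma A(z)-s\sigma\|z-z_0\|.$$
Hence $A_+(z)\le s(1+\|z\|)$, and (F3) gives $\Psi(z)\le0$.

Let $v_0$ be a unit vector with $v^-=\|v^-\|v_0$. Since $\|z_0\|\le3/16$, we have $A\ge1/16$ on the halfspace $\{v_0\cdot z\ge1/4\}$. By (F1),
$$\mathbb Ee^{-3A_+(Z)}\le1-\tfrac1{10}(1-e^{-3/16})\le e^{-0.015}.$$
We use $F(z)\ge h\cdot z$ and apply Hölder's inequality to the three factors $e^{-h\cdot Z}$, $e^{-A_+}$ and $e^{2sH}$. With (F2) and (F4), this gives
$$\log\mathbb Ee^{-F-\Psi}\le1152ds^2-0.005+4sd+10sd\le-\gamma\le-m-\gamma .$$
This proves (3). It follows that
$$p'(u)\ge p(u)\,e^{m+\gamma-F(u)}\quad\text{for all }u\in K.\tag{4}$$

*Step 3: summing over epochs.* Return to the original coordinates. Let $\Phi(u)$ be the left side of (2), summed over all of $I$, and let $p_0$ be the uniform density on $\mathbb B$. Apply (2) to every epoch and (4) to every epoch but the last. With $p,m,F,h$ taken from the last epoch, (F2) gives
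$$\int_Kp_0e^\Phi\le\mathbb E_p\,e^{m+\gamma-F}\le e^{\gamma+6\|h\|^2}\le2 .$$
Fix $u\in K$. The set $(1-1/T)u+K/T$ lies in $K$ and has $p_0$-measure at least $(\beta/T)^d$. On this set $\Phi\ge\Phi(u)-2/W$. Hence $\Phi(u)\le d\log(T/\beta)+\log2+2/W$. Since $\eta=O(dL/W)$, the lemma follows. ∎

**Proof of Lemma 5.** We index epochs by their first round and the dyadic level of their base learner. There are at most $T\log_2(2T)$ indices.

*Step 1: all targets are explored.* Fix an epoch and a target. Let $N_t$ count the earlier rounds of the epoch in which this base learner was selected, explored, and drew this target, before any replacement. Round $t$ adds one to this count with conditional probability $\theta q_t/n$. So $\exp(\theta Q_t/(2n)-N_t)$ is a supermartingale.

By Ville's inequality and a union bound, with probability at least $1-1/(4T)$ we always have $N_t\ge\theta Q_t/(2n)-O(L)$. By Lemma 3, every target that is not retired then has width at most
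$$\omega_t=Cb\sqrt{\frac{nL}{1+Q_t}},$$
where $C\ge1$ is an absolute constant. Note that $\omega_t\ge1/T$.

*Step 2: $G$ is nearly linear at some probes.* For a probe $z$, define the exact differences
$$\partial_i^-=\frac{G(z)-G(z-re_i)}r,\qquad\partial_i^+=\frac{G(z+re_i)-G(z)}r .$$
Convexity gives $\partial_i^-\le\partial_i^+$. Call $z$ *good* if $\partial_i^+-\partial_i^-\le\kappa(|\partial_i^-|+1/T)$ for all $i$.

Fix all coordinates of $z$ except $z_i$, and let $\psi(z_i)=\operatorname{arsinh}(T\partial_i^-)$. This function is nondecreasing, $|\psi|\le\operatorname{arsinh}(T/\beta)\le L$, and $\psi(z_i+r)=\operatorname{arsinh}(T\partial_i^+)$. Since $z_i$ is uniform on an interval of length $1/(8d)$,
$$\mathbb E[\psi(z_i+r)-\psi(z_i)]\le16drL .$$
By Markov's inequality, this increment exceeds $\kappa/2$ with probability at most $1/(4d)$. When it does not,
$$T(\partial_i^+-\partial_i^-)\le\tfrac\kappa2e^{\kappa/2}\cosh\psi(z_i)\le\kappa(1+T|\partial_i^-|).$$

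So for a given anchor and offset, both of the resulting probes are good with probability at least $1/2$. The offsets are independent. By a union bound, with probability at least $1-1/(4T)$, every anchor of every epoch is the midpoint of two good probes.

*Step 3: an infeasible anchor ends the epoch.* Assume the events of Steps 1 and 2 and of Lemma 3. Let $t$ be a round of an epoch other than its first. We show that every anchor $y$ has $G(y)\le M\omega_t$.

Suppose not. By convexity, some good probe $z$ has $G(z)>M\omega_t\ge1/T$. Let $\sigma^*=G(z)+\|\partial^-\|$. Since $z$ is good,
$$\|\partial^+-\partial^-\|\le\kappa\big(\|\partial^-\|+\sqrt d/T\big)\le\kappa\sqrt d\,\sigma^*=s\sigma^*/6 .$$
In particular, $G\le2\sigma^*$ on the stencil of $z$. A retired point of this stencil thus has width at most $2\sigma^*/M$. Any other point of it has width at most $\omega_t<\sigma^*/M$.

It follows that $|v_i^\pm-\partial_i^\pm|\le4\sigma^*/(Mr)=\kappa\sigma^*$. Therefore
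$$\|v^+-v^-\|\le\frac{s\sigma^*}2,\qquad\sigma\ge\Big(1-\frac2M-\frac s6\Big)\sigma^*\ge\frac{\sigma^*}2>0 .$$
The constraint test would then have ended the epoch after round $t-1$, a contradiction.

Thus every anchor has $\overline G\le(M+1)\omega_t$. A stencil point that is not retired satisfies the same bound, by the definition of retirement. In the first round of an epoch, $\underline G=0$ and so $\overline G\le b\le\omega_t$. The lemma follows with $D=(M+1)Cb\sqrt{nL}$, since $1/s\le M=O(d^5L)$. ∎

### A.4 Regret guarantees

**Proof of Theorem 1.** Work on the event of Lemma 5, on which the algorithm is safe. Since $x\le2\log(1+x)$ on $[0,1]$, every epoch satisfies
$$\sum_t\frac{q_t^k}{1+Q_t^k}\le2\log(1+T)\le2L .$$
So its fees sum to at most $\gamma/3$, and Lemma 4 applies.

Let $\bar f_t=\sum_kq_t^k\,\nu_t^kf_t$ and $\bar c_t=\sum_kq_t^kc_t^k$. We have $e^{-x}\le1-x+x^2$ for $x\ge-1$, and $(\lambda_t^k)^2\le2/W^2+c_t^k/2$. Hence
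$$-\log\sum_kq_t^ke^{-\lambda_t^k}\ge\frac{\bar f_t}W+\frac{\bar c_t}2-\frac2{W^2}.$$
The update preserves the total weight of all base learners, which is at most $4T$. Taking the logarithm of the final weight of learner $k$ gives
$$\sum_{t\in I_k}\Big(\bar f_t+\frac W2\bar c_t\Big)\le\sum_{t\in I_k}\big(\nu_t^kf_t+Wc_t^k\big)+W\log(4T)+\frac{2|I_k|}W.\tag{5}$$

By the inequality of arithmetic and geometric means,
$$\frac{Dq_t^k}{\sqrt{1+Q_t^k}}\le\frac{W\gamma}{12L}\cdot\frac{(q_t^k)^2}{1+Q_t^k}+\frac{3LD^2}{\gamma W}=\frac W2q_t^kc_t^k+\frac{3LD^2}{\gamma W}.$$
Let $\mathbb E_t$ denote expectation over the master's selection and the draw of the target in round $t$. Sum the last display over the $O(L)$ active learners. With (1) and Lemma 5, we obtain
$$\mathbb E_tf_t(x_t)\le\bar f_t+\frac W2\bar c_t+O\Big(\frac{dL^2D^2}W\Big).\tag{6}$$
Combining (5), (6) and Lemma 4 gives, for all $k$ and $u\in K$,
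$$\sum_{t\in I_k}\big(\mathbb E_tf_t(x_t)-f_t(u)\big)\le O\Big(dLW+\frac{dL^2D^2|I_k|}W\Big).$$

After removing fewer than $2W$ rounds from each end, any interval $I$ is a disjoint union of $O(L)$ intervals $I_k$. Each removed round contributes at most $2$.

Finally, by Azuma's inequality and a union bound, with probability at least $1-1/(4T)$ all intervals satisfy
$$\sum_{t\in I}\big(f_t(x_t)-\mathbb E_tf_t(x_t)\big)\le O\big(\sqrt{|I|L}\big)\le O(WL+|I|/W).$$
Since $W=Dw$, we conclude that $\operatorname{regret}(I)\le O\big(dL^2D\,(w+|I|/w)\big)$. ∎

**Proof of Corollary 2.** For the first claim, take $w=\sqrt{T/S}$ and sum Theorem 1 over the constant pieces.

For the second, let $\tau=\min\{T,\lceil(T/P)^{2/3}\rceil\}$, with $\tau=T$ if $P=0$, and take $w=\sqrt\tau$. Split the horizon into at most $2T/\tau$ blocks of length at most $\tau$. Replacing the comparator on each block by its first point changes its total loss by at most $\tau P$. So the dynamic regret is at most $4\Lambda T/\sqrt\tau+\tau P$, which gives the claim. ∎

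### A.5 Lower bounds

We use two standard facts. First, by a volume argument, a ball of radius $\rho$ in $\mathbb R^k$ contains at least $(\rho/\lambda)^k$ points at pairwise distance at least $\lambda$. For $\rho\le1$, lifting these points to the upper unit hemisphere of $\mathbb R^{k+1}$ does not decrease distances.

Second, fix an algorithm and a loss sequence. By the chain rule, the Kullback–Leibler divergence between the transcripts under $g$ and $g'$ is $\frac12\mathbb E_g\sum_t(g(x_t)-g'(x_t))^2$. For a stopped transcript, the sum runs over the rounds whose measurements are included.

**Proof of Proposition 6.** Write $x=(z,y)\in\mathbb R^{d-1}\times\mathbb R$. Choose unit vectors $v_1,\dots,v_N\in\mathbb R^{d-1}$ at pairwise distance at least $5\sqrt\delta$. Let $\pi_i$ be the gauge function of the convex hull of the unit ball and the point $(1+3\delta)v_i$, and let $\pi_0(z)=\|z\|$. For $0\le i\le N$, define
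$$g_i(z,y)=\tfrac12\big(\pi_i(z)+y-\tfrac12\big).$$
Each $g_i$ is convex and $1$-Lipschitz, with $g_i(0)=-1/4$. Let $K_i$ be its safe set.

We have $0\le\|z\|-\pi_i(z)\le3\delta\|z\|$. If $z\ne0$ and $(1+3\delta)v_i\cdot z\le\|z\|$, then the tangent plane to the unit ball at $z/\|z\|$ also supports the convex hull, so $\pi_i(z)=\|z\|$. Hence $g_i(x)\ne g_0(x)$ requires $z/\|z\|$ to be within $\sqrt{6\delta}$ of $v_i$. For a given $x$, this holds for at most one $i$.

Split the first $N\tau$ rounds into $N$ blocks of length $\tau$. In block $i$, use the loss
$$f^i(z,y)=\tfrac12\big((1+\delta)(\tfrac12-y)-v_i\cdot z\big).$$
Later losses are zero. All losses vanish at the apex $(0,\frac12)\in K_0$. On $K_0$ we have $\|z\|\le\frac12-y$, and so $f^j(x)\ge\delta\|z\|/2$ for every $j$. Thus, for $x\in K_0$ and every $j$,
$$\frac12\sum_{i=1}^N\big(g_0(x)-g_i(x)\big)^2\le\frac98\delta^2\|z\|^2\le\frac94\,\delta f^j(x).\tag{7}$$

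Stop the interaction at the first round $t\le N\tau$ in which $x_t\notin K_0$ or $\sum_{t'\le t}f_{t'}(x_{t'})>R(N\tau)$, before the measurement of that round. Let $E$ be the event that such a round exists. If it does not, end the transcript after round $N\tau$.

Under $g_0$, the event $E$ violates the profile, so it has probability at most $1/8$. Under $g_i$ with $i\ge1$, the point $(\frac{1+3\delta}2v_i,0)$ is safe and has loss $-\delta/2$ in block $i$. Outside $E$, the learner's losses are nonnegative, so its regret on that block is at least $\delta\tau/2>R(\tau)$. Hence $E$ has probability at least $7/8$ under $g_i$.

By Pinsker's inequality, each of the $N$ divergences from $g_0$ to $g_i$ is at least $2(3/4)^2=9/8$. By (7) and the stopping rule, their sum is at most $\frac94\delta R(N\tau)$. The claim follows. ∎

**Proof of Theorem 7.** (a) If $R(\ell)\ge\ell/200$ for all $\ell\le T$, any $w$ works. Otherwise, let $w$ be the least positive integer with $R(w)<w/200$. The claim holds for $\ell<w$.

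For $\ell\ge w$, apply Proposition 6 with $\delta=1/100$, $\tau=w$ and $N=\lfloor\ell/w\rfloor\le2^{d-2}$. It gives $R(\ell)\ge50N\ge25\ell/w$. In particular $R(w)\ge50$, so $w\ge2$ and $R(\ell)\ge R(w-1)\ge w/400$. Averaging the two bounds on $R(\ell)$ proves (a).

(b) Assume $\alpha<1$ and let $a=1-\alpha$. Write $R(\ell)=C_T\ell^\alpha$, where we may take $1\le C_T=T^{o(1)}$. Set
$$\tau=\big\lfloor T^{1/(1+a(d-2)/2)}\big\rfloor,\qquad\delta=3C_T\tau^{-a},\qquad N=\big\lfloor(25\delta)^{-(d-2)/2}\big\rfloor .$$
For large $T$, the hypotheses of Proposition 6 hold, and it gives $N^a\le6C_T^2\tau^{1-2a}$. Since $N=\tau^{a(d-2)/2-o(1)}$, letting $T\to\infty$ yields $a^2(d-2)/2\le1-2a$. This is the same as $(1-\alpha)^2d/2\le\alpha^2$, which proves (b). ∎

**Proof of Theorem 8.** Let $\rho,\lambda\in(0,\frac12]$ and $\delta=\rho\lambda^2/8$. Let $V=\{v\in\mathbb B:v\cdot e_d\ge\frac12\}$. Suppose that $V$ contains $N\le T$ unit vectors $v_1,\dots,v_N$ at pairwise distance at least $\lambda$, and that
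$$\delta^2T\le N/16.\tag{8}$$
With $c=e_d/2$, define
$$g(x)=\max_{v\in V}\Big\{v\cdot(x-c)-\frac\rho2(1+\|v\|^2)\Big\},\qquad A_i(x)=v_i\cdot(x-c)-\rho,\qquad g_i=\max\{g,A_i+\delta\}.$$
The functions $g$ and $g_i$ are convex, $1$-Lipschitz, and at most $-1/4$ at the origin.

Let $v(x)$ be the maximizer in the definition of $g(x)$. Strong concavity gives
$$g(x)-A_i(x)\ge\frac\rho2\|v(x)-v_i\|^2 .$$
So $0\le g_i-g\le\delta$, and $g_i(x)\ne g(x)$ requires $\|v(x)-v_i\|<\lambda/2$. For a given $x$, this holds for at most one $i$.

Split the horizon into $N$ blocks of length at least $T/(2N)$, and use the loss $-A_i$ in block $i$. This loss is nonnegative on the safe set of $g$. It vanishes at $u_i=c+\rho v_i$, which lies in $\mathbb B$ and has $g(u_i)=0$. The hard instance has constraint $g$, and the comparator plays $u_i$ in block $i$.

Let $E_i$ be the event that $-A_i(x_t)<\delta$ in some round. Under $g_i$ this is a violation, so it has probability at most $1/8$. The divergences from $g$ to the $g_i$ sum to at most $\delta^2T/2\le N/32$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/8$. So under $g$, the expected number of events $E_i$ that occur is at most $N/4$.

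By Markov's inequality, with probability at least $3/8$ the algorithm is safe and fewer than $N/2$ of the events occur. Its dynamic regret is then at least
$$\frac N2\cdot\frac T{2N}\cdot\delta=\frac{\delta T}4 .$$

It remains to choose the parameters. We obtain the $v_i$ by lifting points from the ball of radius $1/2$ in $\mathbb R^{d-1}$.

(a) For $T^{-1/2}\le P\le T$, take $\lambda=1/4$, $N=\lceil T^{1/3}P^{2/3}\rceil$ and $\rho=P/(2N)$. Then $P\le N\le T\le2^{d-1}$, so $\rho\le1/2$ and the vectors exist. The path length is at most $2\rho N=P$. We have $\delta=P/(256N)$, so (8) holds and $\delta T/4\ge T^{2/3}P^{1/3}/2048$. In this range, $T^{2/3}P^{1/3}\ge\sqrt T$. For smaller $P$, use the instance built for $P=T^{-1/2}$, which has $N=1$ and a constant comparator.

(b) Take $N=\lceil T^{1/5}\rceil$, $\lambda=1/(2N)$ and $\rho=1/2$. Lift $N$ points at spacing $\lambda$ from a segment $[-\frac12,\frac12]e_1$, in order. The $v_i$ lie on an arc of angle $\pi/3$, so the path length is at most $\pi/6<1$. We have $\delta=1/(64N^2)$, so (8) holds and $\delta T/4\ge T^{3/5}/1024$. ∎
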